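# Gaussian Fibers of the Probability Flow ODE: What the Jump to Time Zero Forgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency Trajectory Models (CTM) (Kim et al., 2024) compare a student with its teacher after transporting both predictions to time zero, where trajectories of the Probability Flow (PF) ODE can merge. We determine what this last jump forgets, for every data distribution on $\mathbb R^d$ and with no assumption on moments, density or support. Given the generated sample $x$, the trajectory is exactly a standard Gaussian vector of some integer dimension $k(x)$, when distances are measured in units of the vanishing noise level. This integer counts the singular values that are $O(s)$ in the Jacobian of the jump to time $s$. We obtain a necessary and sufficient condition for the sampler to be invertible, and a description of all non-singular students with zero CTM loss. We also show that a step of $\gamma$-sampling at vanishing noise is an Ornstein–Uhlenbeck step in the forgotten coordinates. The proof rests on an approximate conservation law along the flow, continued analytically to imaginary Ornstein–Uhlenbeck time.

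## 1 Introduction

A diffusion model can generate data by following the PF ODE from a large noise level down to zero (Song et al., 2021). Consistency models learn the jump to zero directly (Song et al., 2023), and CTM learns the jump $G(\cdot,t,s)$ between any two times (Kim et al., 2024). Between positive times this jump is a diffeomorphism. The jump to zero need not be: if the data is a point mass, all trajectories end at the same place.

The distinction matters for CTM. Its loss takes two predictions at time $s$, sends both to time zero, and compares them there. An error is therefore penalized only if it survives the last jump. Kim et al. (2024, Proposition 6) state that trajectories stay apart down to $s=0$ when the denoiser is Lipschitz. However, the vector field carries a factor $1/t$, and the point mass, whose denoiser is constant, shows that the endpoint must be excluded. We ask what happens at that endpoint: *given the sample, what is left undetermined about the trajectory?*

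For a smooth density on a smooth manifold, one expects the answer to be the normal component of the noise. Earlier studies of the endpoint work under geometric hypotheses of this kind (Appendix A). A general distribution has no normal space and may look different at every scale. Infinitely many scales could then reveal a noise coordinate in part. For instance, the sample might determine the sign of a coordinate but not its size, or the angle of a pair of coordinates but not their radius.

We prove that this never happens. For every data distribution, the sampler forgets a whole number of standard Gaussian coordinates (Theorem 2), and this number can be read from the Jacobian along a single trajectory (Theorem 3). Section 4 draws the consequences for CTM training and for $\gamma$-sampling.

## 2 Preliminary

Let $\mu$ be any Borel probability measure on $\mathbb R^d$, and write $\mathcal N_k$ for the standard Gaussian law on $\mathbb R^k$. Let $X\sim\mu$ and $Z\sim\mathcal N_d$ be independent, and let $p_t$ be the law of $X+tZ$. The denoiser and its Jacobian are
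$$D(y,t)=\mathbb E[X\mid X+tZ=y],\qquad A(y,t)=\nabla_yD(y,t)=t^{-2}\operatorname{Cov}(X\mid X+tZ=y)\succeq0 .$$
The PF ODE is
$$\dot\omega_t=\frac{\omega_t-D(\omega_t,t)}{t}. \tag{1}$$
We write $G(y,t,s)$ for the position at time $s$ of the solution that is at $y$ at time $t$, and we allow $s>t$. Let $\Omega$ be the set of trajectories $\omega=(\omega_t)_{t>0}$, identified with $\mathbb R^d$ through $\omega_1$. Let $\mathbb P$ be the law on $\Omega$ under which $\omega_1\sim p_1$. The following facts are standard.

**Lemma 1.**

1. Solutions of (1) exist for all $t>0$, and $\omega_t\sim p_t$ under $\mathbb P$.
2. For $0<s\le t$, the matrix $J_{s,t}(\omega):=\frac st\nabla G(\omega_s,s,t)$ has operator norm at most $1$. Hence $\rho_t(\omega,\omega'):=|\omega_t-\omega'_t|/t$ is nonincreasing in $t$.
3. The limit $\omega_0=\lim_{s\downarrow0}\omega_s$ exists $\mathbb P$-a.s. and has law $\mu$. Moreover $\mathbb E|\omega_s-\omega_0|^2\le ds^2$.

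**Distance at Time Zero** By monotonicity we may define
$$\rho_0(\omega,\omega'):=\lim_{s\downarrow0}\frac{|\omega_s-\omega'_s|}{s}\in[0,\infty].$$
This is a metric on $\Omega$ that may take the value $\infty$. If $\omega$ has an endpoint, every trajectory at finite distance from $\omega$ has the same endpoint.

**Conditional Law of the Trajectory** Let $\nu_x$ be the conditional law of $\omega\sim\mathbb P$ given $\omega_0=x$. Its marginal at time $T$ is the law of the initial noise given the generated sample.

## 3 Gaussian Fibers: A Description of the Forgotten Noise

### 3.1 Shape of the Fiber

**Theorem 2 (Gaussian fibers).** Let $\mu$ be any Borel probability measure on $\mathbb R^d$. For $\mu$-a.e. $x$ there are an integer $k(x)\in\{0,\dots,d\}$ and a map $\iota_x:\mathbb R^{k(x)}\to\Omega$ such that
$$\rho_0\big(\iota_x(\zeta),\iota_x(\zeta')\big)=|\zeta-\zeta'|\quad\text{for all }\zeta,\zeta',\qquad\text{and}\qquad \nu_x=(\iota_x)_\sharp\,\mathcal N_{k(x)} .$$

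We call $F_x:=\iota_x(\mathbb R^{k(x)})$ the *fiber* of $x$. It is the support of $\nu_x$ for the metric $\rho_0$, so $\iota_x$ is unique up to an orthogonal map of $\mathbb R^{k(x)}$. Also $2k(x)=\iint\rho_0^2\,d\nu_x\,d\nu_x$, so $k$ is measurable.

Two consequences can be stated without $\rho_0$.

- The map $\zeta\mapsto\iota_x(\zeta)_T$ is injective and $T$-Lipschitz. The initial noise, given the sample, therefore satisfies the log-Sobolev and concentration inequalities of $N(0,T^2I)$.
- As $s\downarrow0$, exactly $k(x)$ eigenvalues of $s^{-2}\operatorname{Cov}(\omega_s\mid\omega_0=x)$ tend to $1$, and the others tend to $0$. Indeed, the maps $\zeta\mapsto\iota_x(\zeta)_s/s$ are $1$-Lipschitz, and after centering all their limit points are linear isometric embeddings.

### 3.2 Dimension of the Fiber

The integer $k$ counts trajectories that actually merge. The next theorem shows that the linearized flow detects it.

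**Theorem 3 (Dimension formula).** Fix $T>0$, and let $\sigma_1(s)\le\dots\le\sigma_d(s)$ be the singular values of $\nabla G(\omega_T,T,s)$. For $\mathbb P$-a.e. $\omega$, as $s\downarrow0$, the ratio $\sigma_j(s)/s$ increases to a finite limit if $j\le k(\omega_0)$, and to $\infty$ if $j>k(\omega_0)$.

**Corollary 4 (Invertibility).** The following are equivalent.

1. $G(\cdot,T,0)$ is injective on a Borel set of full $p_T$-measure.
2. $G(\cdot,T,0)$ is at most countable-to-one on a Borel set of full $p_T$-measure.
3. $k=0$ $\mu$-a.e.
4. $\sigma_1(s)/s\to\infty$ $\mathbb P$-a.s.

Thus the Jacobian may degenerate without any loss of information, provided it does so more slowly than $s$. The dimension formula also gives lower bounds on $k$ that need no density.

**Proposition 5.** If $\mu$ is any law on a compact $m$-dimensional $C^2$ submanifold, then $k\ge d-m$ $\mu$-a.e.

Low dimension alone does not force $k>0$. For a product of atomless laws on the line, $G(\cdot,T,0)$ is the monotone rearrangement in each coordinate. Then $k=0$, although the product can have Hausdorff dimension zero.

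### 3.3 Idea of the Proof

Add noise $sz$ to a data point $x$ and record the trajectory through $x+sz$. This *encoder* is Lipschitz in $z$, so it has limits as $s\downarrow0$. We must show that every limit is an orthogonal projection followed by an isometric embedding.

The encoder has finite energy as a function of $\log s$. This alone would allow it to drift arbitrarily far. But its velocity is orthogonal to all functions of the noisy observation, and the Ornstein–Uhlenbeck (OU) semigroup maps such functions at one noise level to such functions at a lower level. As a result, OU correlations change only at second order in the velocity, and their total change is bounded by the energy.

We continue a three-point version of this law to imaginary OU time, where a plane wave turns into a translated Gaussian. The resulting identity bounds the square of each Hermite component of the limit by a quadratic polynomial. All components of degree two or more must then vanish. Appendix B states the conservation laws, and Appendix C contains the proofs.

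## 4 Consequences for Training and Sampling

### 4.1 Zero Set of the CTM Loss

We idealize training by taking an exact teacher, a stop-gradient network equal to the student, and a distance that separates points. A *student* is a family of Borel maps $\widetilde G(\cdot,t,s)$, $0\le s\le t\le T$, with $\widetilde G(\cdot,t,t)=\mathrm{id}$. It is *non-singular* if it sends $p_t$ to a law with a density whenever $s>0$. It has *zero CTM loss* if, for all $0\le s\le u<t\le T$,
$$\widetilde G\big(\widetilde G(\omega_t,t,s),s,0\big)=\widetilde G\big(\widetilde G(\omega_u,u,s),s,0\big)\qquad\mathbb P\text{-a.s.} \tag{2}$$

**Corollary 6.** A non-singular student has zero CTM loss if and only if, for all $0<s<t\le T$, almost surely
$$\widetilde G(\omega_t,t,0)=\omega_0\qquad\text{and}\qquad\widetilde G(\omega_t,t,s)=\tilde\omega_s\ \text{ for some }\tilde\omega\in F_{\omega_0}.$$
In particular, rescaling the fiber coordinate by any factor $\lambda(t,s)\ne0$ preserves zero loss. Up to null sets, the true jump is the only non-singular student with zero loss if and only if $k=0$ $\mu$-a.e.

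By Proposition 5, the intermediate jumps are never identified for data on a compact smooth manifold of positive codimension. The auxiliary losses of CTM do not remove this freedom. The adversarial loss sees only the left side of (2), which equals $\omega_0$. The denoising loss sees only the limit $s\to t$, where we may leave the true jump unchanged.

For all these students, $\gamma$-sampling started from $p_T$ is exact at $\gamma=0$ and at $\gamma=1$. It can fail in between. Take $\mu=\frac12(\delta_{-1}+\delta_1)$, whose jump to zero is the sign function, and let $s=\sqrt{1-\gamma^2}\,t$ with $0<\gamma<1$. Multiply $G(y,T,s)$ by $\lambda$ for $y>0$ and by $1/\lambda$ for $y<0$. The loss remains zero. As $\lambda\to\infty$, the sampler $T\to s\to t\to0$ outputs $+1$ with probability tending to $3/4$.

### 4.2 $\gamma$-sampling at Vanishing Noise

At a small noise level, a step of $\gamma$-sampling barely changes the sample. It still moves the trajectory, and in the limit this motion has the same form for all data.

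**Corollary 7.** Let $\omega\sim\mathbb P$ and $\gamma\in[0,1]$. Let $\omega'$ be the trajectory that passes at time $s$ through $\omega_{\sqrt{1-\gamma^2}s}+\gamma sZ'$, with $Z'\sim\mathcal N_d$ independent of $\omega$. As $s\downarrow0$, the pair $(\omega,\omega')$ converges in law to
$$\Big(\iota_X(\zeta),\ \iota_X\big(\sqrt{1-\gamma^2}\,\zeta+\gamma\zeta'\big)\Big),$$
where $\zeta,\zeta'$ are independent with law $\mathcal N_{k(X)}$ given $X$. Moreover, the law of the trajectory through $x+sZ$ at time $s$ converges weakly to $\nu_x$, in $\mu$-probability.

## 5 Conclusion

For every data distribution, the PF ODE splits its initial noise into the sample and a standard Gaussian vector. The dimension of that vector is visible in the Jacobian, and the CTM loss is blind exactly to these coordinates. Our results concern the exact flow and give no rates. A quantitative version at a positive terminal noise level, valid for learned denoisers, remains open.

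## References

- M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
- R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026a.
- R. Cont. Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846, 2026b.
- R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1, 1993.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- T. Kato. On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan* 5, 1950.
- D. Kim, C.-H. Lai, W.-H. Liao, N. Murata, Y. Takida, T. Uesaka, Y. He, Y. Mitsufuji and S. Ermon. Consistency trajectory models: Learning probability flow ODE trajectory of diffusion. ICLR, 2024. arXiv:2310.02279.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.
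- B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.* 32, 2023.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. ICLR, 2023.
- D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.
- J. Pidstrigach. Score-based generative models detect manifolds. NeurIPS, 2022.
- Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- Y. Song, P. Dhariwal, M. Chen and I. Sutskever. Consistency models. ICML, 2023.
- J. Stanczuk, G. Batzolis, T. Deveney and C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. ICML, 2024.
- Z. Wan, Q. Wang, G. Mishne and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730, 2024.

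## A Related Works

**The Flow at Time Zero** The closest earlier results are those of Wan et al. (2024) and Cont (2026b). Wan et al. prove that trajectories converge at the terminal time for a class of data that includes laws on submanifolds, and they study attraction to atoms. Cont shows that for data on a sphere the flow cannot remain regular and invertible as the noise vanishes; see also Cont (2026a). Under the manifold hypothesis, Pidstrigach (2022) studies when the sampler reaches the support, and Stanczuk et al. (2024) recover the normal space from the score. We know of no earlier work that identifies $\nu_x$, or characterizes invertibility, for arbitrary data.

**Transport along the Heat Flow** Up to rescaling, the PF ODE gives the transport map of Kim and Milman (2012). Its Lipschitz properties under convexity or boundedness assumptions are studied there and by Mikulincer and Shenfeld (2023). We use only the bound $A\succeq0$, which always holds and is the Euclidean case of the matrix Harnack estimate of Hamilton (1993). Monotonicity of Dirichlet energies along this flow appears, for log-concave measures, in Klartag and Putterman (2023).

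**Sources of the Tools** The orthogonality in Lemma 8 restates the fact that the PF velocity is a conditional average of straight-line velocities (Liu et al., 2023; Albergo and Vanden-Eijnden, 2023). It makes the flow a parallel transport along a family of subspaces, as in Kato (1950). The OU semigroup at complex time is classical (Janson, 1997). Its use on plane waves, followed by an average over the phase, is borrowed from the treatment of coherent states in quantum optics.

## B Conservation Laws along the Flow

### B.1 The Encoder in Logarithmic Time

For $r\in\mathbb R$, let $\Psi_r(x,z)\in\Omega$ be the trajectory that passes through $x+e^rz$ at time $e^r$. By Lemma 1, $\Psi_r(X,Z)\sim\mathbb P$, and $\Psi_r(x,\cdot)$ is $1$-Lipschitz for $\rho_t$ whenever $t\ge e^r$.

We work in the complex space $L^2(\mu\otimes\mathcal N_d)$, with norm $\|\cdot\|$. Let $V_r$ be its subspace of functions of $x+e^rz$. For a function $f$ on $\Omega$, put $f_r:=f\circ\Psi_r\in V_r$. The norm $\|f_r\|$ does not depend on $r$.

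A *test function of level $\tau$ and slope $\ell$* is a function $f(\omega)=\phi(\omega_t/t)$, where $t=e^\tau$, $\phi\in C^1(\mathbb R^d;\mathbb C)$, $|\phi|\le1$ and $|\nabla\phi|\le\ell$. Test functions span a dense subspace of $L^2(\mathbb P)$. For $r\le\tau$ we write $\dot f_r=\partial_rf_r$ and
$$\varepsilon_f(r):=\Big(\int_{-\infty}^r\|\dot f_u\|^2\,du\Big)^{1/2}.$$

Let $Q_m$ be the projection, in the variable $z$, onto the span of the Hermite polynomials of total degree $m$. The OU semigroup is $P_\alpha=\sum_me^{-\alpha m}Q_m$. It is a contraction for $\operatorname{Re}\alpha\ge0$, holomorphic for $\operatorname{Re}\alpha>0$, and unitary for imaginary $\alpha$. For real $\alpha\ge0$ it is the symmetric Markov operator
$$P_\alpha h(z)=\mathbb E\,h\big(e^{-\alpha}z+\sqrt{1-e^{-2\alpha}}\,Z'\big).$$
We also use the identity $\|\nabla_zh\|^2=\sum_mm\|Q_mh\|^2$.

**Lemma 8 (Orthogonality and energy).** Let $f$ be a test function of level $\tau$ and slope $\ell$, and let $r\le\tau$. Then $|\nabla_zf_r|\le\ell$, $\dot f_r\perp V_r$, and
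$$2\varepsilon_f(r)^2=\|\nabla_zf_r\|^2-\lim_{u\to-\infty}\|\nabla_zf_u\|^2\le\ell^2. \tag{3}$$
Moreover $P_\alpha V_{r+\alpha}\subset V_r$ for all $r$ and all real $\alpha\ge0$.

In particular $\varepsilon_f(r)\to0$ as $r\to-\infty$. For test functions $f,h$ of levels at least $\tau+\alpha$ and $\tau$ respectively, the Cauchy–Schwarz inequality gives
$$\|f_\tau-f_{\tau+\alpha}\|\le\sqrt\alpha\,\varepsilon_f(\tau+\alpha),\qquad\int_{-\infty}^{\tau}\|\dot h_u\|\,\|f_u-f_{u+\alpha}\|\,du\le\alpha\,\varepsilon_h(\tau)\,\varepsilon_f(\tau+\alpha). \tag{4}$$

### B.2 Conservation in Real and Imaginary Time

**Lemma 9 (Two-point law).** Let $\alpha>0$ and $r\le\tau$. Let $f$ be a real test function of level at least $\tau+\alpha$, and let $h$ be a real test function of level $\tau$ and slope $\ell$. Then
$$\big|\langle f_\tau,P_\alpha f_\tau\rangle-\langle f_r,P_\alpha f_r\rangle\big|\le2\alpha\,\varepsilon_f(\tau+\alpha)^2, \tag{5}$$
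$$\big|\langle h_\tau,P_\alpha f_\tau\rangle-\langle h_r,P_\alpha f_r\rangle\big|\le(2\alpha\ell+\sqrt\alpha)\,\varepsilon_f(\tau+\alpha). \tag{6}$$

The next lemma is the main estimate. It concerns a quadratic expression in a function $g$ whose energy need not be small. For $b\in\mathbb R^d$, let $e_b(z)=\exp(\langle b,z\rangle-|b|^2/2)$, the density of $N(b,I)$ with respect to $\mathcal N_d$.

**Lemma 10 (Three-point law).** Fix a real test function $f$, a vector $v\in\mathbb R^d$ and an angle $\theta$. For $t=e^\tau$, let $g^\tau(\omega)=e^{i\langle v,\omega_t\rangle/t}$. Then
$$\lim_{\tau\to-\infty}\ \sup_{r\le\tau}\ \Big|\mathbb E\big[f_r\,|P_{i\theta}g^\tau_r|^2\big]-\mathbb E\big[f_\tau\,e_{2v\sin\theta}(Z)\big]\Big|=0 .$$

### B.3 Limit Encoders

Give $C(\mathbb R^d,\Omega)$ the topology of locally uniform convergence.

**Lemma 11.** Every sequence tending to $-\infty$ has a subsequence $(r_n)$ along which $(X,\Psi_{r_n}(X,\cdot))$ converges in law to a pair $(X,\Psi)$. Take $Z\sim\mathcal N_d$ independent of $(X,\Psi)$, and set $\omega=\Psi(Z)$. Then:

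1. Almost surely $\Psi$ is $1$-Lipschitz for $\rho_0$. Also $\omega\sim\mathbb P$, and $\omega_0=X$ almost surely.
2. On square-integrable functions of $(X,\Psi,Z)$, the conditional expectation $\mathbb E[\,\cdot\mid\omega]$ commutes with every $Q_m$.
3. Almost surely $\Psi_\sharp\mathcal N_d=\nu_X$.

On this limit space we write $\hat f=f(\Psi(Z))$, and we keep the notation $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

## C Proofs

### C.1 Proof of Lemma 1

Let $q(y)=\int e^{-|y-x|^2/2t^2}\mu(dx)$. Given $X+tZ=y$, the expectation of $e^{|y-X|^2/2t^2}$ is $1/q(y)$. Choose $R$ with $\mu(|x|\le R)\ge\frac12$. Jensen's inequality gives
$$|y-D(y,t)|^2\le2t^2\log\frac1{q(y)}\le(|y|+R)^2+2t^2\log2 .$$
The smooth vector field in (1) thus has linear growth, and its flow is global on $(0,\infty)$. By Tweedie's formula the field equals $-t\nabla\log p_t$. The heat equation $\partial_tp_t=t\Delta p_t$ is therefore its continuity equation, which proves part 1.

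Differentiating (1) in the initial point gives
$$t\,\partial_tJ_{s,t}=-A(\omega_t,t)J_{s,t},\qquad s\,\partial_sJ_{s,t}=J_{s,t}A(\omega_s,s). \tag{7}$$
Since $J_{s,s}=I$ and $A\succeq0$, part 2 follows.

Finally, $\dot\omega_t$ has the law of $\mathbb E[Z\mid X+tZ]$. By Minkowski's inequality, $\int_0^s|\dot\omega_t|\,dt$ has $L^2$ norm at most $s\sqrt d$. Together with $p_s\to\mu$, this proves part 3. ∎

### C.2 Proof of Lemma 8

Let $t=e^\tau$, $s=e^r$ and $y=x+sz$. Put $\Phi(y,s)=\phi(G(y,s,t)/t)$, so that $f_r(x,z)=\Phi(y,s)$. Along the trajectory $\omega$ through $(y,s)$,
$$w(y,s):=s\nabla\Phi(y,s)=\nabla_zf_r=J_{s,t}^\top\nabla\phi(\omega_t/t).$$
Hence $|w|\le\ell$.

Since $\Phi$ is constant along trajectories, $s\partial_s\Phi=\nabla\Phi\cdot(D-y)$. Therefore
$$\dot f_r=s\partial_s\Phi+\nabla\Phi\cdot sz=w(y,s)\cdot\frac{D(y,s)-x}{s}.$$
Given $X+sZ$, this has mean zero and second moment $\bar w^\top Aw$. In particular $\dot f_r\perp V_r$.

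By (7), along a trajectory we have $\frac{d}{dr}w=Aw$, and so $\frac d{dr}|w|^2=2\bar w^\top Aw$. Integrating in $r$ and taking expectations under $\mathbb P$ gives (3).

For the last claim, $P_\alpha$ maps $h(x+e^{r+\alpha}z)$ to
$$\mathbb E\,h\big(x+e^rz+e^{r+\alpha}\sqrt{1-e^{-2\alpha}}\,Z'\big),$$
which is a function of $x+e^rz$. ∎

### C.3 Proof of Lemma 9

By Lemma 8, $P_\alpha f_{u+\alpha}$ lies in $V_u$, so it is orthogonal to $\dot f_u$ and to $\dot h_u$. Hence
$$\partial_u\langle f_u,P_\alpha f_u\rangle=2\langle\dot f_u,P_\alpha(f_u-f_{u+\alpha})\rangle,$$
and (4) gives (5). In the same way,
$$\partial_u\langle h_u,P_\alpha f_u\rangle=\langle\dot h_u,P_\alpha(f_u-f_{u+\alpha})\rangle+\langle P_\alpha h_u,\dot f_u\rangle .$$
By (4), the first term contributes at most $\alpha\ell\,\varepsilon_f(\tau+\alpha)$.

In the second term we may replace $h_u$ by $h_u-h_{u+\alpha}$ when $u\le\tau-\alpha$, and this range contributes at most the same amount. On $[\tau-\alpha,\tau]$ we bound the second term by $\|\dot f_u\|$, whose integral is at most $\sqrt\alpha\,\varepsilon_f(\tau)$. This proves (6). ∎

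### C.4 Proof of Lemma 10

Take $\tau$ below the level of $f$, and write $g=g^\tau$. This is a test function of level $\tau$ and slope $\ell=|v|$. Put $I_r=\mathbb E[f_r|P_{i\theta}g_r|^2]$.

**Step 1: the value at $r=\tau$.** We have $g_\tau=e^{i\langle v,x\rangle/t}e^{i\langle v,z\rangle}$. For $\operatorname{Re}\alpha\ge0$, the generating function of the Hermite polynomials gives
$$P_\alpha e^{i\langle v,z\rangle}=\exp\Big(ie^{-\alpha}\langle v,z\rangle-\tfrac12(1-e^{-2\alpha})|v|^2\Big).$$
Hence $|P_{i\theta}g_\tau|^2=e_{2v\sin\theta}(z)$, a function of norm at most $e^{2\ell^2}$. It remains to prove that $\sup_{r\le\tau}|I_r-I_\tau|\to0$.

Fix $L\in(0,1]$. For $r\in[\tau-L,\tau]$, (4) gives
$$|I_r-I_\tau|\le2\|g_r-g_\tau\|+e^{2\ell^2}\|f_r-f_\tau\|\le2\ell\sqrt L+e^{2\ell^2}\varepsilon_f(\tau). \tag{8}$$

**Step 2: a holomorphic remainder.** Now let $r\le\tau-L$. For $\alpha$ in the strip $0\le\operatorname{Re}\alpha\le L$, put $\beta=L-\alpha$ and define
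$$B_u(\alpha)=\mathbb E\big[f_u\,(P_\alpha g_u)(P_\beta\bar g_u)\big],$$
$$C(\alpha)=\int_r^{\tau-L}\Big\{\mathbb E\big[f_u\,(P_\alpha\dot g_u)\,P_\beta(\bar g_u-\bar g_{u+L})\big]+\mathbb E\big[f_u\,P_\alpha(g_u-g_{u+L})\,(P_\beta\dot{\bar g}_u)\big]\Big\}\,du,$$
$$R(\alpha)=B_{\tau-L}(\alpha)-B_r(\alpha)-C(\alpha).$$
These functions are holomorphic inside the strip. There $P_\alpha$ and $P_\beta$ are contractions of $L^2$, and $|f_u|\le1$. So (3) and (4) give, on the whole strip,
$$|B_u|\le1,\qquad|C|\le2L\,\varepsilon_g(\tau)^2\le L\ell^2,\qquad|R|\le2+\ell^2. \tag{9}$$

**Step 3: the remainder is small for real $\alpha$.** Let $\alpha\in[0,L]$. Now $P_\alpha$ and $P_\beta$ also contract the supremum norm. By the product rule, $R(\alpha)=\int_r^{\tau-L}(T_1+T_2+T_3)\,du$, where
$$T_1=\mathbb E\big[f_u(P_\alpha\dot g_u)(P_\beta\bar g_{u+L})\big],\qquad T_2=\mathbb E\big[f_u(P_\alpha g_{u+L})(P_\beta\dot{\bar g}_u)\big],$$
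$$T_3=\mathbb E\big[\dot f_u(P_\alpha g_u)(P_\beta\bar g_u)\big].$$

By Lemma 8, $P_\beta\bar g_{u+L}\in V_{u+\alpha}$, and therefore $P_\alpha(f_{u+\alpha}P_\beta\bar g_{u+L})\in V_u$. Since $\dot g_u\perp V_u$, the term $T_1$ vanishes if $f_u$ is replaced by $f_{u+\alpha}$. Likewise, $T_2$ vanishes if $f_u$ is replaced by $f_{u+\beta}$. Hence
$$|T_1|+|T_2|\le\|\dot g_u\|\big(\|f_u-f_{u+\alpha}\|+\|f_u-f_{u+\beta}\|\big).$$
The product $(P_\alpha g_{u+\alpha})(P_\beta\bar g_{u+\beta})$ lies in $V_u$, and $\dot f_u\perp V_u$. Hence
$$|T_3|\le\|\dot f_u\|\big(\|g_u-g_{u+\alpha}\|+\|g_u-g_{u+\beta}\|\big).$$
Integrating with (4), we obtain
$$|R(\alpha)|\le2L\ell\,\varepsilon_f(\tau)\qquad\text{for }\alpha\in[0,L].$$

**Step 4: continuation.** Take any sequence of pairs $(\tau,r)$ with $\tau\to-\infty$ and $r\le\tau-L$. The corresponding functions $R$ are uniformly bounded on the strip, and they tend to zero on $[0,L]$. By Vitali's theorem they tend to zero throughout the open strip. In particular, at $\alpha_*=L/2+i\theta$ we have $R(\alpha_*)\to0$, uniformly in $r$.

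At this point $\beta=\bar\alpha_*$, so $B_u(\alpha_*)=\mathbb E[f_u|P_{i\theta}P_{L/2}g_u|^2]$. Since $(1-e^{-a})^2\le a$ for $a\ge0$,
$$|B_u(\alpha_*)-I_u|\le2\|g_u-P_{L/2}g_u\|\le2\sqrt L\,\|\nabla_zg_u\|\le2\ell\sqrt L .$$
With (9) this gives $|I_r-I_{\tau-L}|\le4\ell\sqrt L+L\ell^2+|R(\alpha_*)|$. Combining with (8),
$$\limsup_{\tau\to-\infty}\ \sup_{r\le\tau}|I_r-I_\tau|\le6\ell\sqrt L+L\ell^2 .$$
The left side does not depend on $L$, so it is zero. ∎

### C.5 Proof of Lemma 11

For $r\le0$ the map $z\mapsto\Psi_r(X,z)_1$ is $1$-Lipschitz, and its value at $Z$ has law $p_1$. Its value at $0$ is therefore tight. The theorems of Arzelà–Ascoli and Prokhorov give the subsequence.

**Part 1.** For each $t>0$, being $1$-Lipschitz for $\rho_t$ is a closed condition, so it holds for $\Psi$. Letting $t\downarrow0$ gives the first claim.

By Lemma 1, the endpoint of $\Psi_r(X,Z)$ is within $2e^r\sqrt d$ of $X$ in $L^2$. So $(X,\Psi_r(X,Z))$ converges in law to $(\omega_0,\omega)$ with $\omega\sim\mathbb P$. Along $(r_n)$ it also converges in law to $(X,\Psi(Z))$. This gives the other two claims.

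**Part 2.** Let $f$ be a real test function of slope $\ell$, and let $\alpha>0$. For $\tau$ sufficiently negative, define $h^\tau$ by $h^\tau_\tau=P_\alpha f_{\tau+\alpha}$. By the last formula in C.2, this is a test function of level $\tau$ and slope $e^{-\alpha}\ell$.

Apply (6) to $h^\tau$ with $r=r_n$, and let $n\to\infty$. The inner product is the expectation of a bounded continuous function of the encoder, so it passes to the limit. Using also (4), we obtain as $\tau\to-\infty$
$$\langle\hat h^\tau,P_\alpha\hat f\rangle=\langle h^\tau_\tau,P_\alpha f_\tau\rangle+o(1)=\|P_\alpha f_\tau\|^2+o(1),$$
$$\|\hat h^\tau\|=\|h^\tau_\tau\|=\|P_\alpha f_\tau\|+o(1).$$
Along $\tau=r_n$ we have $\|P_\alpha f_\tau\|\to\|P_\alpha\hat f\|$. Expanding the square shows that
$$\|\hat h^{r_n}-P_\alpha\hat f\|\to0. \tag{10}$$
Thus $P_\alpha\hat f$ is a function of $\omega$. By density, the closed subspace of functions of $\omega$ is invariant under the self-adjoint operator $P_\alpha$. The orthogonal projection onto this subspace therefore commutes with the spectral projections $Q_m$ of $P_\alpha$.

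**Part 3.** Write $h^\tau(\omega)=\phi(\omega_t/t)$ with $t=e^\tau$. By Lemma 1, this is within $e^{-\alpha}\ell\sqrt d$ of $\phi(\omega_0/t)$ in $L^2$. By (10), $P_\alpha\hat f$ is within the same distance of the space of functions of $X$.

Let $\alpha\to\infty$. Then $Q_0\hat f=\int f\,d(\Psi_\sharp\mathcal N_d)$ is a function of $X$. It must equal $\mathbb E[\hat f\mid X]=\int f\,d\nu_X$. Countably many test functions determine a measure, so part 3 follows. ∎

### C.6 Proof of Theorem 2

Take a limit $(X,\Psi)$ as in Lemma 11.

**Step 1: Euclidean coordinates.** Define
$$\Pi_t(z)=\frac1t\Big(\Psi(z)_t-\int\Psi(z')_t\,\mathcal N_d(dz')\Big).$$
These maps are $1$-Lipschitz and centered, so $|\Pi_t(z)|\le|z|+\sqrt d$. For a fixed $\Psi$ they have locally uniform limit points $\Pi$ as $t\downarrow0$. Every limit point is centered and satisfies
$$|\Pi(z)-\Pi(z')|=\rho_0\big(\Psi(z),\Psi(z')\big). \tag{11}$$
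Any two limit points thus differ by an orthogonal map of $\mathbb R^d$. All quantities formed from $\Pi$ below are continuous in $\Pi$ and invariant under such maps. They are therefore limits of the same quantities formed from $\Pi_t$, and in particular they are measurable.

**Step 2: an exact identity.** Fix $\delta\in(0,1]$. Let $v$ be uniform on the sphere of radius $\sqrt{d\delta}$, so that $\mathbb E_v[vv^\top]=\delta I$. Let $\theta$ be independent and uniform on $[0,2\pi]$. Define two probability densities with respect to $\mathcal N_d$:
$$U_\delta=\mathbb E_{v,\theta}\,e_{2v\sin\theta},\qquad W_\delta[\Pi]=\mathbb E_{v,\theta}\big|P_{i\theta}e^{i\langle v,\Pi\rangle}\big|^2=\mathbb E_v\sum_{m\ge0}\big|Q_me^{i\langle v,\Pi\rangle}\big|^2 .$$
By the Cauchy–Schwarz inequality,
$$\Big\|\sum_m|Q_mh|^2-\sum_m|Q_mh'|^2\Big\|_{L^1}\le\|h-h'\|_{L^2}\big(\|h\|_{L^2}+\|h'\|_{L^2}\big). \tag{12}$$
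Hence $W_\delta[\Pi_t]\to W_\delta[\Pi]$ in $L^1(\mathcal N_d)$ as $t\downarrow0$.

Fix a real test function $f$. In Lemma 10, take $r=r_n$ and let $n\to\infty$ with $\tau$ fixed. The first expectation there is that of a bounded continuous function of the encoder, because $P_{i\theta}$ is unitary. It converges to $\mathbb E[\hat f\,|P_{i\theta}\hat g^\tau|^2]$.

With $t=e^\tau$, the function $\hat g^\tau$ equals $e^{i\langle v,\Pi_t\rangle}$ times a phase that does not depend on $z$. Averaging over $v$ and $\theta$ by dominated convergence, we obtain
$$\mathbb E\big[\hat f\,W_\delta[\Pi_t](Z)\big]-\mathbb E\big[f_\tau\,U_\delta(Z)\big]\to0\qquad\text{as }\tau\to-\infty .$$
Taking this limit along $\tau=r_n$ gives
$$\mathbb E\big[\hat f\,W_\delta[\Pi](Z)\big]=\mathbb E\big[\hat f\,U_\delta(Z)\big].$$

By part 2 of Lemma 11, each $Q_m\hat g^\tau$ is a function of $\omega$. So $W_\delta[\Pi_t](Z)$ is a function of $\omega$, and so is its limit. Since $f$ was arbitrary,
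$$W_\delta[\Pi](Z)=\mathbb E\big[U_\delta(Z)\mid\omega\big]. \tag{13}$$

**Step 3: expansion in $\delta$.** For bounded $b$ we have, in $L^2(\mathcal N_d)$,
$$e_b=1+\langle b,z\rangle+\tfrac12\big(\langle b,z\rangle^2-|b|^2\big)+O(|b|^3).$$
The vector $b=2v\sin\theta$ has mean zero and covariance $2\delta I$. Hence
$$U_\delta=1+\delta\,(|z|^2-d)+O(\delta^{3/2}).$$

On the other side, $e^{i\langle v,\Pi\rangle}=1+i\langle v,\Pi\rangle+O(\delta)$ in $L^2(\mathcal N_d)$. Since $\Pi$ is centered,
$$\big|Q_0e^{i\langle v,\Pi\rangle}\big|^2=1-\int\langle v,\Pi\rangle^2\,d\mathcal N_d+O(\delta^{3/2}).$$
The constants depend only on $d$. Applying (12) to the components of degree at least one gives, in $L^1(\mathcal N_d)$,
$$W_\delta[\Pi]=1+\delta\Big(\sum_{m\ge1}|Q_m\Pi|^2-\int|\Pi|^2\,d\mathcal N_d\Big)+O(\delta^{3/2}).$$
Comparing the terms of order $\delta$ in (13), we find that almost surely
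$$\sum_{m\ge1}|Q_m\Pi(Z)|^2-\int|\Pi|^2\,d\mathcal N_d=\mathbb E\big[\,|Z|^2-d\mid\omega\big]. \tag{14}$$

**Step 4: $\Pi$ is linear.** The function $|z|^2-d$ lies in the range of $Q_2$. By part 2 of Lemma 11, so does the right side of (14). For almost every $(X,\Psi)$, that side is therefore a polynomial in $z$ of degree at most $2$.

By (14), each polynomial $|Q_m\Pi|^2$ is bounded above by a polynomial of degree at most $2$. But $|Q_m\Pi|^2$ is nonnegative, and it has degree $2m$ unless it vanishes. So $Q_m\Pi=0$ for all $m\ge2$, and $\Pi$ is linear. Write $|\Pi(z)|^2=z^\top Sz$ with $S$ symmetric. Then $0\preceq S\preceq I$, because $\Pi$ is $1$-Lipschitz.

**Step 5: $S$ is a projection.** Equation (14) now reads
$$Z^\top SZ-\operatorname{tr}S=\mathbb E\big[\,|Z|^2-d\mid\omega\big].$$
Multiply both sides by the left side, which is a function of $\omega$, and take expectations. For fixed symmetric matrices, $\operatorname{Cov}(Z^\top SZ,Z^\top S'Z)=2\operatorname{tr}(SS')$. Since $Z$ is independent of $S$, we obtain $\mathbb E\operatorname{tr}S^2=\mathbb E\operatorname{tr}S$. As $S-S^2\succeq0$, the matrix $S$ is almost surely an orthogonal projection.

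By (11), $\rho_0(\Psi(z),\Psi(z'))=|S(z-z')|$. Thus $\Psi(z)=\Psi(Sz)$, and $\Psi$ is an isometry on the range of $S$. By part 3 of Lemma 11, it carries the standard Gaussian law on this range to $\nu_X$. This proves the theorem, with $k(X)=\operatorname{rank}S$. ∎

### C.7 Proofs of Theorem 3 and Corollary 4

For $s'<s<t$ we have $J_{s',t}=J_{s,t}J_{s',s}$. By Lemma 1, $J_{s,t}J_{s,t}^\top$ therefore decreases to a limit $M_t(\omega)$ as $s\downarrow0$. Since $M_T=J_{t,T}M_tJ_{t,T}^\top$ and $J_{t,T}$ is invertible, the rank of $M_t$ does not depend on $t$. Call it $\kappa(\omega)$.

We have $\nabla G(\omega_T,T,s)=\frac sTJ_{s,T}^{-1}$. So the ratios $\sigma_j(s)/s$ are monotone, and exactly $\kappa(\omega)$ of them stay bounded. It remains to show that $\kappa(\omega)=k(\omega_0)$ almost surely. We work with a limit encoder $\Psi$.

**No energy is lost in the limit.** Let $f$ be a real test function, and let $\tau$ be below its level. For Lipschitz $h$, the quantity $\alpha^{-1}\langle h,(1-P_\alpha)h\rangle$ increases to $\|\nabla_zh\|^2$ as $\alpha\downarrow0$. Taking $r=r_n\to-\infty$ in (5) gives, for small $\alpha$,
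$$\|\nabla_z\hat f\|^2\ge\frac1\alpha\langle\hat f,(1-P_\alpha)\hat f\rangle\ge\frac1\alpha\langle f_\tau,(1-P_\alpha)f_\tau\rangle-2\varepsilon_f(\tau+\alpha)^2 .$$
Let $\alpha\downarrow0$ and use (3). This yields
$$\|\nabla_z\hat f\|^2\ge\lim_{u\to-\infty}\|\nabla_zf_u\|^2. \tag{15}$$

**Comparison of ranks.** Let $\Lambda_t=\nabla\Pi_t(Z)$, which exists almost surely. Apply (15) to the cosine and the sine of each coordinate of $\omega_t/t$, and add the results:
$$\mathbb E\operatorname{tr}\Lambda_t\Lambda_t^\top\ge\mathbb E\operatorname{tr}M_t .$$
By the chain rule, $\Lambda_t=J_{s,t}\Lambda_s$ for all $s<t$, and $\Lambda_s$ has norm at most $1$. Hence $\Lambda_t\Lambda_t^\top\preceq M_t$. The two facts together give $\Lambda_t\Lambda_t^\top=M_t$ almost surely.

Since $\Pi_t(z)=\Pi_t(Sz)$, we conclude that $\kappa=\operatorname{rank}\Lambda_t\le k(X)$. In the other direction, the Gaussian Poincaré inequality gives
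$$\mathbb E\,\kappa\ge\mathbb E\operatorname{tr}\Lambda_t\Lambda_t^\top\ge\mathbb E|\Pi_t(Z)|^2\longrightarrow\mathbb E\,k(X)\qquad\text{as }t\downarrow0 .$$
So $\kappa=k(X)$ almost surely, which proves Theorem 3.

For Corollary 4, statement 1 implies statement 2. Under statement 2, almost every $\nu_x$ is carried by a countable set, which by Theorem 2 forces $k(x)=0$. If $k=0$ almost everywhere, then $\omega$ is almost surely a measurable function of $\omega_0$, which gives statement 1. Statements 3 and 4 are equivalent by Theorem 3. ∎

### C.8 Proof of Proposition 5

Multiply local defining functions of the manifold by cutoffs. This gives finitely many compactly supported $C^2$ functions $\chi_j$ that vanish on the manifold and whose gradients span the normal space at each of its points. Let $N_s$ be the matrix with columns $\nabla\chi_j(\omega_s)$. Almost surely $N_0$ has rank $d-m$.

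Let $X',X''$ be independent draws from the law of $X$ given $X+sZ=y$. Then
$$A(y,s)\nabla\chi_j(y)=\frac1{2s^2}\,\mathbb E\big[(X'-X'')\,\langle\nabla\chi_j(y),X'-X''\rangle\big].$$
Since $\chi_j(X')=\chi_j(X'')=0$, Taylor's formula at $y$ bounds the inner product by $C(|X'-y|^2+|X''-y|^2)$. Averaging over $y\sim p_s$ gives $\mathbb E|A(\omega_s,s)N_s|\le Cs$. Also $\mathbb E|s\dot N_s|\le Cs$. Hence
$$\eta_t:=\int_0^t\big(|u\dot N_u|+|A(\omega_u,u)N_u|\big)\frac{du}u$$
is almost surely finite, and it tends to zero with $t$.

By (7), $u\,\partial_u(J_{s,u}^\top N_u)=J_{s,u}^\top(u\dot N_u-AN_u)$. So $|J_{s,t}^\top N_t-N_s|\le\eta_t$. Letting $s\downarrow0$ and then $t\downarrow0$ gives $N_t^\top M_tN_t\to N_0^\top N_0$. Thus $M_t$ has rank at least $d-m$ for small $t$, and this rank equals $k(\omega_0)$ by C.7. ∎

### C.9 Proof of Corollary 6

Suppose the loss is zero. Taking $s=u=0$ in (2) gives $\widetilde G(\omega_t,t,0)=\omega_0$.

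For $s>0$, let $\tilde\omega$ be the trajectory through $\widetilde G(\omega_t,t,s)$ at time $s$. Since $p_s$ has a positive density, non-singularity makes the law of $\tilde\omega$ absolutely continuous with respect to $\mathbb P$. So almost surely $\widetilde G(\tilde\omega_s,s,0)=\tilde\omega_0$ and $\tilde\omega\in F_{\tilde\omega_0}$. Taking $u=s$ in (2) gives $\tilde\omega_0=\omega_0$, as required.

Conversely, assume the two stated conditions. The same absolute continuity shows that both sides of (2) equal $\omega_0$.

If $k=0$ almost everywhere, the fibers are single trajectories, and the student is the true jump. In general, for $\lambda\neq0$ consider the map $\iota_x(\zeta)\mapsto\iota_x(\lambda\zeta)$, which does not depend on the choice of $\iota_x$.

This map is measurable. Indeed, $|\zeta|^2=\int\rho_0(\iota_x(\zeta),\cdot)^2\,d\nu_x-k(x)$ is a measurable function of the trajectory. Within a fiber, the graph of the map is given by the conditions $|\zeta'|=|\lambda||\zeta|$ and $|\zeta-\zeta'|=|1-\lambda||\zeta|$.

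It preserves absolute continuity, because $N(0,\lambda^2I_k)\ll\mathcal N_k$. Composing the true jump with it therefore gives a non-singular student with zero loss. For $\lambda\ne1$, this student differs from the true jump almost surely on the event $k(\omega_0)>0$. ∎

### C.10 Proof of Corollary 7

Put $s=e^r$, and let $f,h$ be real test functions.

We begin with the second claim. By part 1 of C.5, $Q_0h_r$ converges weakly in $L^2(\mu)$ to the function $x\mapsto\int h\,d\nu_x$. Along any subsequence as in Lemma 11, its norm converges to $\|Q_0\hat h\|$. By part 3 of that lemma, this is the norm of the weak limit. So the convergence holds in $L^2(\mu)$. Applying this to a countable convergence-determining family of test functions proves the claim.

For the first claim, both $\omega$ and $\omega'$ have law $\mathbb P$, so it suffices to find the limit of $\mathbb E[f(\omega)h(\omega')]$. For $\gamma=1$ this equals $\mathbb E[f(\omega)\,(Q_0h_r)(\omega_0)]$, and the convergence just proved gives the stated limit.

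For $\gamma<1$, define $\alpha$ by $e^{-\alpha}=\sqrt{1-\gamma^2}$. The pair $(\omega,\omega')$ has the law of
$$\big(\Psi_{r-\alpha}(X,Z),\ \Psi_r(X,e^{-\alpha}Z+\gamma Z')\big).$$
By (4),
$$\mathbb E[f(\omega)h(\omega')]=\langle f_{r-\alpha},P_\alpha h_r\rangle=\langle f_r,P_\alpha h_r\rangle+o(1).$$
Along any subsequence as in Lemma 11, this converges to $\langle\hat f,P_\alpha\hat h\rangle$. By C.6 and the uniqueness of $\iota_X$ up to an orthogonal map, that limit equals
$$\mathbb E\big[f(\iota_X(\zeta))\,h\big(\iota_X(e^{-\alpha}\zeta+\gamma\zeta')\big)\big].$$
It does not depend on the subsequence, so the full limit exists and has the stated form. ∎
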